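\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\sK}{\mathsf K}
\newcommand{\sB}{\mathsf B}
\newcommand{\Rfix}{\mathfrak R^{\mathrm{fix}}}
\newcommand{\Rvar}{\mathfrak R^{\mathrm{var}}}
\newcommand{\nfix}{n_{\mathrm{fix}}}
\newcommand{\nvar}{n_{\mathrm{var}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\epsilon}

\title{One Change Point Brings the Curvature Back:\\
Minimax Regret of Piecewise-Stationary\\ Generalized Linear Bandits}
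\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear bandits in dimension $d$ whose parameter changes at most $\Gamma$ times in $T$ rounds.
Without changes, the smallest slope $c_\mu$ of the link affects only a lower-order term of the regret.
With changes, \citet{lee2026} obtain regret $\Ot(c_\mu^{-1/3}d^{2/3}\Gamma^{1/3}T^{2/3})$, interpret the factor $c_\mu^{-1/3}$ as a price of computational efficiency, and ask whether it can be improved.
We show that no algorithm has a uniform bound of this form with a smaller exponent of $1/c_\mu$ or of $d$, and we determine the minimax regret.
For the worst link and every $\Gamma\ge1$, it is
$\Tt(d\sqrt{\Gamma T/c_\mu})$ when the action sets may depend on the past, and
$\Tt(d\sqrt{\Gamma T}+\sqrt{d\Gamma T/c_\mu}+d^2\Gamma/c_\mu)$ when the action set is fixed, both capped at $T$.
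Thus one change point puts $c_\mu$ in the leading term, and varying action sets can be harder by a factor $\sqrt d$.
We also identify the quantity that replaces $1/c_\mu$ for each sigmoidal link. For logistic bandits it is $c_\mu^{-1/2}$, so the first rate becomes $c_\mu^{-1/4}d\sqrt{\Gamma T}$.
The bounds match up to logarithms and powers of the parameter norm $S$, provided $d\gtrsim S^2$. For the logistic and worst links, $S$ is logarithmic in $1/c_\mu$.
\end{abstract}

\section{Introduction}

In a generalized linear bandit (GLB), action $x$ has mean reward $\mu(x^\top\theta^\star)$ for a known link $\mu$ and an unknown parameter with $\|\theta^\star\|_2\le S$.
The smallest slope $c_\mu$ of the link on $[-S,S]$ can be exponentially small in $S$.
A main achievement of the stationary theory is that this hardly matters in the long run: regret $\Ot(d\sqrt T+d^2/c_\mu)$ is attainable \citep{faury2020,abeille2021,lee2024}.

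In this paper, we ask how much of that achievement survives when the parameter may change $\Gamma$ times.
The known guarantees give conflicting indications (Table~\ref{tab:rates}).
The constant-memory algorithm of \citet{lee2026} handles varying action sets and pays a factor $c_\mu^{-1/3}$.
The costlier method of \citet{wang2023} is stated without such a factor, so Lee and Oh view it as a cost of online estimation and leave its improvement open.
The method of \citet{wei2021} has the better order $\sqrt{\Gamma T}$, but it pays $c_\mu^{-1}$ and assumes a fixed action set.
The usual lower bound $\Omega(d\sqrt{\Gamma T})$, obtained by concatenating stationary instances, explains none of these differences.
\begin{center}
\textit{With unlimited computation, how must the regret depend on the link,\\ and does it matter whether the action set varies?}
\end{center}
We answer both parts with matching upper and lower bounds.

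\begin{table}[t]
\centering
\caption{Regret with at most $\Gamma\ge1$ changes, capped at $T$. Our lower bounds assume $d\gtrsim S^2$. The upper bounds in the ``worst link'' rows hold for every link. $^\dagger$By Corollary~\ref{cor:exponents}, this bound cannot hold uniformly in $c_\mu$.}
\label{tab:rates}
\medskip
\resizebox{\textwidth}{!}{
\begin{tabular}{lll}
\toprule
Paper & Action sets & Regret\\
\midrule
\citet{russac2021,lee2026} & Varying & $\Ot(c_\mu^{-1/3}d^{2/3}\Gamma^{1/3}T^{2/3})$\\
\citet{wang2023} & Fixed & $\Ot(d^{2/3}\Gamma^{1/3}T^{2/3})^\dagger$\\
\citet{wei2021} & Fixed & $\Ot(c_\mu^{-1}d\sqrt{\Gamma T})$\\
\midrule
\textbf{This work}, worst link & Varying & $\Tt(c_\mu^{-1/2}d\sqrt{\Gamma T})$\\
 & Fixed & $\Tt(d\sqrt{\Gamma T}+c_\mu^{-1/2}\sqrt{d\Gamma T}+c_\mu^{-1}d^2\Gamma)$\\
\textbf{This work}, logistic link & Varying & $\Tt(c_\mu^{-1/4}d\sqrt{\Gamma T})$\\
 & Fixed & $\Tt(d\sqrt{\Gamma T}+c_\mu^{-1/4}\sqrt{d\Gamma T}+c_\mu^{-1/2}d^2\Gamma)$\\
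\bottomrule
\end{tabular}}
\end{table}

\paragraph{Technical difficulties.}
The first difficulty is that \emph{detecting} a change can be much cheaper than \emph{learning} it.
Suppose a change hides a good action among actions that lie where the link has slope $c$.
Finding that action takes about $d^2/c$ samples, but repeating one random action reveals the change after about $d/c$ samples.
A sharp upper bound for fixed sets must exploit this, which a direct reduction to online estimation does not.
A sharp lower bound for varying sets must prevent it, using action sets that do not themselves disclose the change.

The second difficulty is geometric.
Under the norm constraints, a good action cannot be hidden in the flattest part of the logistic link.
We must find how far down the link it can be hidden, and match this limit on every action set.

\paragraph{Contributions.}
\begin{itemize}
\item We prove lower bounds in which the curvature multiplies $\sqrt{\Gamma T}$, already for $\Gamma=1$ (Theorem~\ref{thm:lower}). For varying sets, the environment offers only directions orthogonal to a posterior mean. This makes detection as slow as learning.
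\item We prove upper bounds for every link and dimension in terms of two link constants $\sK$ and $\sB$ (Theorem~\ref{thm:upper}). Both follow from one exploration design (Lemma~\ref{lem:design}).
\item We obtain the minimax regret in both settings for every sigmoidal link (Corollary~\ref{cor:minimax}), and show that the factor $c_\mu^{-1/3}d^{2/3}$ of \citet{lee2026} is optimal for a bound of order $\Gamma^{1/3}T^{2/3}$ (Corollary~\ref{cor:exponents}).
\end{itemize}

\section{Related Works}

\paragraph{Nonstationary parametric bandits.}
Besides the works in Table~\ref{tab:rates}, \citet{gerogiannis2026} report $\Ot(d\sqrt{\Gamma T})$ regret for self-concordant bandits with a fixed action set. They place an assumption on the change points, and their detection delay depends on the smallest shift in mean reward.
\citet{hu2026} obtain the order $P_T^{1/3}T^{2/3}$ for linear bandits with path length $P_T$ and history-dependent action sets.
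Hiding a change in a rarely explored time window, as we do, goes back to \citet{garivier2011}.

\paragraph{Lower bounds for stationary bandits.}
\citet{dong2019} and \citet{jun2021} construct logistic instances with an exponentially long initial phase by hiding one good action among many uninformative ones. Our instance shares this idea.
The ratio $\mu'(0)/\mu'(-S/2)$ appears in an eluder-dimension lower bound of \citet{bakhtiari2025}.
\citet{rajaraman2024} study the initial learning cost on the sphere, and \citet{ariascastro2012} shows that detection from linear measurements is cheaper than estimation.
\citet{jin2026} uses posterior-dependent action sets to separate adaptive from oblivious sets in stationary linear bandits with finitely many actions.
That gap closes for exponentially large sets, whereas ours comes from change detection and holds with no limit on the size of the sets.

\paragraph{Tools for the upper bounds.}
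For varying sets we follow the estimation-to-decisions scheme \citep{foster2021}, with inverse-gap weights \citep{foster2020} and fixed share \citep{herbster1998}.
For fixed sets we combine the halving algorithm \citep{littlestone1988} with re-exploration at several scales \citep{auer2019,wei2021}, and we allocate samples in the manner of \citet{levin1985}.
Lemma~\ref{lem:rank} is a truncated form of the rank argument of \citet{russo2016}.

\section{Preliminaries}

\paragraph{Notations.}
Vector norms are Euclidean. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.
The symbols $\Ot,\widetilde\Omega,\Tt$ also hide fixed powers of $S$ and $\log(dT)$. They hide no other dependence on the link.

\subsection{Piecewise-Stationary Generalized Linear Bandit}

Let $\nu$ be a probability measure on $[0,1]$ that is not a point mass.
Define $P_z(\mathrm dr)=e^{zr-m(z)}\nu(\mathrm dr)$, where $m$ is the log-partition function, and let $\mu=m'$.
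In round $t\le T$, the learner sees a nonempty compact set $\mathcal X_t\subset\RR^d$, picks $x_t\in\mathcal X_t$, and receives $r_t\sim P_{x_t^\top\theta_t^\star}$.
This is the model of \citet{lee2026}, rescaled to unit reward range and unit dispersion.

\begin{assumption}[Boundedness and changes]
Actions have norm at most $1$. The path $(\theta_t^\star)$ is fixed in advance, lies in $\Theta=\{\theta:\|\theta\|\le S\}$, and changes at most $\Gamma$ times.
Here $S\ge8$, $T\ge2$ and $1\le\Gamma\le T$. The learner knows $\nu,S,T$ and $\Gamma$.
\end{assumption}

Let $c_\mu$ and $k_\mu\le1/4$ be the minimum and maximum of $\mu'$ on $[-S,S]$.
Since $\mu'(z)$ and $\mu''(z)$ are the second and third central moments of $P_z$, we have $|\mu''|\le\mu'$. Hence
\begin{equation}\label{eq:sc}
\mu'(z')\le e^{|z-z'|}\mu'(z),\qquad |\mu'(z')-\mu'(z)|\le|\mu(z')-\mu(z)|.
\end{equation}
By Taylor's theorem, $\KL(P_z\|P_{z'})$ is at most $(z-z')^2/2$ times the maximum of $\mu'$ between $z$ and $z'$.

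The dynamic regret is $\sum_{t\le T}\bigl(\max_{x\in\mathcal X_t}\mu(x^\top\theta_t^\star)-\mu(x_t^\top\theta_t^\star)\bigr)$.
We study its expectation for the best randomized learner against the worst path and action sets.

\paragraph{Setting 1: Fixed action set.}
All $\mathcal X_t$ are equal. The minimax regret is denoted by $\Rfix$.

\paragraph{Setting 2: Varying action sets.}
Each $\mathcal X_t$ may be a function of the past actions and rewards, as the analysis of \citet{lee2026} permits. The minimax regret is denoted by $\Rvar$.

\subsection{Two Link Constants}\label{sec:constants}

Let $\mathcal A=\{(a,b):(b-S)/2\le a\le b\le S\}$, and define
\[
\sK=\max_{(a,b)\in\mathcal A}\frac{\mu'(b)^2}{\mu'(a)},\qquad
\sB=\max_{(a,b)\in\mathcal A}\frac{\mu'(b)}{\mu'(a)}.
\]
Informally, $(a,b)\in\mathcal A$ means that an action with predictor $x^\top\theta=b$ can be hidden among actions with predictor $a$.
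We have $k_\mu\le\sK\le k_\mu^2/c_\mu$ and $1\le\sB\le k_\mu/c_\mu$.

Call $\mu$ \emph{sigmoidal} if it is convex on $[-S,0]$ and concave on $[0,S]$.
Then $k_\mu=\mu'(0)$, and both maxima are attained with $b\le0$: when $b>0$, the pair $(\min\{a,0\},0)\in\mathcal A$ is at least as good as $(a,b)$.
The next two links are sigmoidal and have $k_\mu\asymp1$. For each, $(-S/2,0)$ attains both maxima up to constants.

\paragraph{Logistic link.}
For $\mu(z)=\sigma(z)=1/(1+e^{-z})$ we have $\sigma'(z)\asymp e^{-|z|}$.
Pairs in $\mathcal A$ with $b\le0$ satisfy $b-a\le S/2$. Thus $\sK\asymp\sB\asymp e^{S/2}\asymp c_\mu^{-1/2}$.

\paragraph{Two-scale link.}
Let $\omega=e^{-S/4}$ and let $\nu$ be uniform on $\{0,\omega,1-\omega,1\}$. The reward is the sum of a large and a small independent Bernoulli payment, and
\[
\mu'(z)=(1-\omega)^2\sigma'((1-\omega)z)+\omega^2\sigma'(\omega z).
\]
Since $\omega S\le2$, we get $\mu'(-S/2)\asymp c_\mu\asymp\omega^2$. Thus $\sK\asymp\sB\asymp1/c_\mu$, the largest order possible. This is the ``worst link'' of Table~\ref{tab:rates}.

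\section{Main Results}

We first give the lower bounds (Subsection~\ref{sec:lower}), then the algorithms (Subsection~\ref{sec:upper}), and finally the resulting rates (Subsection~\ref{sec:rates}).

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that, for every link, every $d\ge C_0S^2$, and every $(a,b)\in\mathcal A$ with $b\le0$,
\begin{align*}
\Rvar&\gtrsim\mu'(b)\min\Bigl\{T,\ \frac d{S^2}\sqrt{\frac{\Gamma T}{\mu'(a)}}\Bigr\},\\
\Rfix&\gtrsim\mu'(b)\min\Bigl\{T,\ \frac1S\sqrt{\frac{d\,\Gamma T}{\mu'(a)}}+\frac{d^2\Gamma}{S^4\mu'(a)}\Bigr\}
+\min\Bigl\{\mu'(0)T,\ d\sqrt{\mu'(0)\Gamma T}\Bigr\}.
\end{align*}
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:lower}.}
A stationary learner examines the flat part of the link once. A learner facing a possible change must keep returning to it.
For the two-scale link, varying sets and $T\ge d^2/c_\mu^2$, a single change raises the minimax regret from $\Ot(d\sqrt T)$ to $\widetilde\Omega(d\sqrt{T/c_\mu})$.
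The general bounds of \citet{lee2026} begin with exactly this term, so it cannot be replaced by its stationary counterpart in a bound of order $\sqrt T$.

\paragraph{Proof sketch of Theorem~\ref{thm:lower}.}
There is a safe action with predictor near $b$, and exploratory actions with predictor near $a+u^\top v$, where $\|u\|\le1$.
Initially $v=0$. A change replaces it with a random vector whose coordinates have variance $s^2\le S^2/d$.
Put $c=\mu'(a)$, and let $\bar v$ be the posterior mean of $v$ under the hypothesis that the change has occurred.
One exploratory round adds $\mathcal O(cs^4)$ to $\EE\|\bar v\|^2$. It provides evidence $\mathcal O(c(u^\top\bar v)^2+cs^4)$ for the change.
So learning takes $1/(cs^4)$ rounds, while aligning $u$ with $\bar v$ may detect the change after $1/(cs^2)$ rounds.

The vector $\bar v$ is a function of the observed data. The environment can therefore impose $u\perp\bar v$ whether or not a change has occurred.
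This removes the first term of the evidence and still leaves a good action available.
Finally, if detection takes $n$ rounds, the learner must either pay for $n$ rounds in each time window or miss a change in one. Balancing the two gives $\sqrt{n\Gamma T}$.
The full proof is in Appendix~\ref{app:lower}.

\subsection{Algorithms and Upper Bounds}\label{sec:upper}

Let $\Theta_0\subset\Theta$ be a $T^{-2}$-net with $|\Theta_0|\le(1+2ST^2)^d$.
Given the current action set, fix an optimal action $x_\theta$ for each $\theta\in\Theta_0$, and let $\mathcal X_0=\{x_\theta:\theta\in\Theta_0\}$.
A \emph{forecast} is any function $\hat z:\mathcal X_0\to[-S,S]$. Let $\hat x$ maximize it, put $\hat\mu=\mu\circ\hat z$, and define
\[
\gap(x)=\hat\mu(\hat x)-\hat\mu(x),\qquad
\delta_\theta(x)=\mu(x^\top\theta)-\hat\mu(x),\qquad
q_\theta(x)=\frac{\delta_\theta(x)^2}{\mu'(\hat z(x))+|\delta_\theta(x)|}.
\]
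About $1/q_\theta(x)$ pulls of $x$ suffice to refute the forecast when $\theta$ is true.
We say that $\theta\in\Theta_0$ is \emph{$\eps$-misjudged} if
\[
\text{(i)}\ \ \delta_\theta(x_\theta)\ge\eps\ \text{ and }\ \gap(x_\theta)\le2\eps,
\qquad\text{or}\qquad
\text{(ii)}\ \ \delta_\theta(\hat x)\le-\eps.
\]

\begin{lemma}[Exploration design]\label{lem:design}
For a sufficiently large absolute constant $C_1$, let
\[
D=\lceil C_1(d+S^2)\rceil,\qquad
M_\eps=C_1S^2\Bigl(\frac{k_\mu}{\eps^2}+\min\Bigl\{\frac{\sK}{\eps^2},\frac{\sB}{\eps}\Bigr\}\Bigr).
\]
For every action set, forecast and $\eps>0$, there is a distribution $\pi_\eps$ on $\{x\in\mathcal X_0:\gap(x)\le2\eps\}$ such that every $\eps$-misjudged $\theta$ satisfies
$\EE_{x\sim\pi_\eps}\min\{1,M_\eps q_\theta(x)\}\ge1/D$.
\end{lemma}

Both algorithms use the scales $\mathcal E=\{2^i\eps_0:i=0,1,\dots\}\cap(0,2Sk_\mu]$, with $\eps_0$ specified below. Let $Q=|\mathcal E|$.
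If $Q=0$, every policy has regret at most $\eps_0T$, which is within the bounds we claim. We therefore assume $Q\ge1$.

\paragraph{Algorithm for varying sets.}
Set $\eps_0=d\sqrt{\sK\Gamma/T}$.
Place a prior on paths in $\Theta_0$: the first parameter is uniform, and in each later round it is redrawn uniformly with probability $1/T$.
In round $t$, choose $\hat z$ so that $\hat\mu(x)$ is the posterior predictive mean of action $x$.
For each $\eps\in\mathcal E$, sample from $\pi_\eps$ with probability $\eps_0/(2\eps)$. With the remaining probability, play $\hat x$.

\paragraph{Algorithm for a fixed set.}
Set $\eps_0=d\sqrt{k_\mu\Gamma/T}$ and $\ell=\lceil2\log T\rceil$.
The algorithm runs in epochs and keeps a candidate set $\mathcal V$, initially $\Theta_0$.
During an epoch, $\hat z(x)$ is a median of $(x^\top\theta)_{\theta\in\mathcal V}$.
\begin{itemize}
\item A \emph{probe} $(x,N)$ pulls $x$ up to $N$ times. It raises an \emph{alarm} as soon as the running sum of $r-\hat\mu(x)$ exceeds $\sqrt{2N\mu'(\hat z(x))\ell}+\ell$ in absolute value.
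\item An alarm with a positive sum deletes from $\mathcal V$ all $\theta$ with $x^\top\theta\le\hat z(x)$. One with a negative sum deletes all $\theta$ with $x^\top\theta\ge\hat z(x)$. If $\mathcal V$ becomes empty, it is reset to $\Theta_0$. Every alarm cancels all running probes and starts a new epoch.
\item An \emph{$\eps$-audit} repeats the following $2\ell$ times: for $i=1,\dots,2D$, draw a fresh $x\sim\pi_\eps$ and run the probe $(x,N_i)$, where $N_i=\lceil32\ell DM_\eps/i\rceil$. Its full length is $n_\eps=2\ell\sum_iN_i$.
\item Within an epoch, rounds are assigned cyclically to the $Q$ scales. Scale $\eps$ divides its own rounds into periods of length $W_\eps=n_\eps+\lceil\sqrt{n_\eps T/\Gamma}\rceil$. It begins each period with an $\eps$-audit and then plays $\hat x$.
\end{itemize}

\begin{theorem}\label{thm:upper}
For every link and every $d$, these algorithms give
\[
\Rvar=\Ot\bigl(d\sqrt{\sK\,\Gamma T}\bigr),\qquad
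\Rfix=\Ot\bigl(d\sqrt{k_\mu\Gamma T}+\sqrt{d\,\sK\,\Gamma T}+d^2\sB\,\Gamma\bigr).
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:upper}.}
The fixed-set algorithm learns only through failed audits. Each failure halves $\mathcal V$, so there are $\Ot(d)$ failures per change.
Routine monitoring pays for one audit per period, and this is where the factor $\sqrt d$ is saved.
The restriction to $\mathcal A$ comes from a reflection inequality (Lemma~\ref{lem:reflect}). If each of several parameters gives its own best action a predictor of at least $b$, then on average they give one another's best actions at least $(b-S)/2$.
Both algorithms take time exponential in $d$; their purpose is to show that Theorem~\ref{thm:lower} is tight.
The proof is in Appendix~\ref{app:upper}.

\subsection{Minimax Rates and Optimal Exponents}\label{sec:rates}

\begin{corollary}\label{cor:minimax}
Let $\mu$ be sigmoidal, $d\ge C_0S^2$ and $T\ge d^2\Gamma/c_\mu$. Then
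\[
\Rvar=\Tt\bigl(d\sqrt{\sK\,\Gamma T}\bigr),\qquad
\Rfix=\Tt\bigl(d\sqrt{k_\mu\Gamma T}+\sqrt{d\,\sK\,\Gamma T}+d^2\sB\,\Gamma\bigr).
\]
For the logistic and two-scale links, these rates capped at $T$ hold for all $T\ge\Gamma$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} to maximizers for $\sK$ and for $\sB$ with $b\le0$. The condition on $T$ removes the caps at the cost of a constant factor.
For the two named links, apply it to $(-S/2,0)$ and note that regret never exceeds $T$. Theorem~\ref{thm:upper} gives the upper bounds.
\end{proof}

\paragraph{Discussion of Corollary~\ref{cor:minimax}.}
For long horizons, $\Rvar/\Rfix=\Tt(\min\{\sqrt d,\sqrt{\sK/k_\mu}\})$. The two settings are equally hard for nearly linear links and differ by $\sqrt d$ for strongly curved ones.
With $\chi=d^2\Gamma/(c_\mu T)\le1$, the bound of \citet{lee2026} is $T\chi^{1/3}$, and the minimax regret for the worst link is $T\chi^{1/2}$.
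Their bound thus involves exactly the right combination of parameters, and the best exponent it can be given is $1/2$.

\begin{corollary}\label{cor:exponents}
Suppose that $\Rfix=\Ot(c_\mu^{-p}d^{p'}\Gamma^{1/3}T^{2/3})$ for all links and all $d,S,\Gamma,T$. Then $p\ge1/3$ and $p'\ge2/3$.
If the bound holds for the logistic link alone, then $p\ge1/6$ and $p'\ge2/3$. The same is true for $\Rvar$.
\end{corollary}

\begin{proof}
Take the two-scale or the logistic link, $\Gamma=1$ and $T=\lceil d^2e^{S/2}\rceil$. Corollary~\ref{cor:minimax} gives $\Rvar\ge\Rfix=\widetilde\Omega(T)$, so $d^{2/3}e^{S/6}=\Ot(c_\mu^{-p}d^{p'})$.
Let $d\to\infty$ with $S$ fixed to bound $p'$. Let $S\to\infty$ with $d=\lceil C_0S^2\rceil$ to bound $p$.
\end{proof}

\paragraph{Drifting environments.}
Each change moves the parameter by at most $2S$.
For a path-length budget $P_T\ge2S$, varying sets and the two-scale link, Theorem~\ref{thm:lower} therefore gives regret $\widetilde\Omega(\min\{T,d\sqrt{P_TT/c_\mu}\})$.
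By the argument above, a uniform bound $\Ot(c_\mu^{-p}d^{p'}P_T^{1/4}T^{3/4})$ needs $p\ge1/4$ and $p'\ge1/2$, whereas \citet{lee2026} have $p=1/2$ and $p'=3/4$.
We do not prove a matching upper bound for drift.

\section{Conclusion}

A single change point restores the curvature of the link to the leading term of the regret, whatever computation is allowed.
We determined the size of this effect for every sigmoidal link, for both fixed and history-dependent action sets.
Three cases are not settled here: dimensions $d\ll S^2$, action sets that vary but are chosen in advance (whose minimax regret lies between $\Rfix$ and $\Rvar$), and efficient algorithms with the optimal dependence on $\sK$.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Main Proof of Theorem~\ref{thm:lower}}

\paragraph{Actions and parameters.}
Set $\alpha=\min\{a+6,-2\}$, $\beta=\min\{b+8,0\}$ and $\rho=S+\alpha$.
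From $(b-S)/2\le a\le b\le0$ and $S\ge8$ we get
\[
\alpha+2\le\beta\le0,\qquad \alpha+\rho\ge\beta+4,\qquad 6\le\rho\le S.
\]
Moreover $|\alpha-a|\le6$ and $|\beta-b|\le8$. By \eqref{eq:sc}, $c:=\mu'(\alpha)\asymp\mu'(a)$ and $\Delta:=\mu'(\beta)/e\asymp\mu'(b)$.
Both $\mu(\beta+1)-\mu(\beta)$ and $\mu(\beta)-\mu(\alpha)$ are at least $\Delta$.

For $u,v\in\RR^{d-1}$ with $\|u\|\le1$ and $\|v\|\le\rho$, define
\[
x(u)=\Bigl(\sqrt{\tfrac{|\alpha|}S},\sqrt{\tfrac\rho S}\,u\Bigr),\qquad
x_\circ=\Bigl(\tfrac{|\beta|}{\sqrt{S|\alpha|}},0\Bigr),\qquad
\theta(v)=\Bigl(-\sqrt{S|\alpha|},\sqrt{\tfrac S\rho}\,v\Bigr).
\]
Since $|\alpha|+\rho=S$ and $|\beta|\le|\alpha|$, the norm constraints hold. Also $x(u)^\top\theta(v)=\alpha+u^\top v$ and $x_\circ^\top\theta(v)=\beta$.
A round is \emph{exploratory} if the action played is not $x_\circ$.

\paragraph{Prior.}
Let $s^2=(\rho-1)^2/(d-1)\le S^2/d\le1/C_0$. Let $\Pi$ be the law of $G\sim\mathcal N(0,s^2I_{d-1})$ conditioned on $\|G\|\le\rho$.
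We have $\EE(\|G\|-(\rho-1))^2\le\mathrm{Var}(\|G\|^2)/(\rho-1)^2=2s^2$. Hence, for $C_0\ge4$,
\begin{equation}\label{eq:norm}
\Pi(\|v\|<\rho-2)\le\frac{2s^2}{1-2s^2}\le4s^2.
\end{equation}

\paragraph{One window.}
Consider a window of $W$ rounds with constant parameter $\theta(v)$. Under $\PP_0$ we set $v=0$, and under $\PP_1$ we draw $v\sim\Pi$.
Let $\Pi_t$ be the distribution obtained from $\Pi$ by Bayes' rule using the first $t$ actions and rewards of the window, and let $\bar v_t$ be its mean. Note that $\bar v_0=0$.
The action set in round $t+1$ follows one of two rules:
\[
\text{fixed: }\ \{x_\circ\}\cup\{x(u):\|u\|\le1\},\qquad
\text{varying: }\ \{x_\circ\}\cup\{x(u):\|u\|\le1,\ u^\top\bar v_t=0\}.
\]
Each rule is the same function of the data under $\PP_0$ and $\PP_1$. The sets therefore carry no further information, and $\Pi_t$ is the posterior under $\PP_1$.
For a small absolute constant $\eta$, let
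\[
\nvar=\Bigl\lfloor\frac\eta{cs^4}\Bigr\rfloor\gtrsim\frac{d^2}{S^4\mu'(a)},\qquad
\nfix=\Bigl\lfloor\frac\eta{cs^2}\Bigr\rfloor\gtrsim\frac d{S^2\mu'(a)}.
\]
We take $C_0=\max\{24,1/\eta\}$, so that $1\le\nfix\le\nvar$.

\begin{lemma}[Regret in one window]\label{lem:window}
The expected regret in the window under $\PP_1$ is at least $\Delta W/4$ in each of the following cases.
\begin{enumerate}
\item[(a)] Under $\PP_0$, the probability of at least $n$ exploratory rounds is at most $1/4$. Here $n=\nvar$ for the varying rule and $n=\nfix$ for the fixed rule.
\item[(b)] $W\le\nvar$, with either rule.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:window}.

\paragraph{The two detection terms.}
Fix a rule and its value of $n$. Form $J=\lceil\Gamma/2\rceil$ blocks of length $L=\lfloor T/J\rfloor$.
In each block, place $I=\lfloor L/W\rfloor$ disjoint windows of length $W=\min\{L,\lceil\sqrt{nL}\rceil\}$.
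Apply the rule afresh in every window, and offer the fixed set outside the windows.

The parameters are drawn independently across blocks.
With probability $1/2$, a block is \emph{quiet} and has parameter $\theta(0)$ throughout.
Otherwise, draw a uniform window and $v\sim\Pi$. The parameter is $\theta(0)$ before that window, and $\theta(v)$ from its start to the end of the block.
After the last block, the parameter stays constant. There are at most $2J-1\le\Gamma$ changes.

Consider window $i$ of some block. The history before it has the same law whether the block is quiet or window $i$ is drawn, and it is independent of $v$.
We may thus treat this history as internal randomness of the learner.
If the condition in Lemma~\ref{lem:window}(a) fails, the expected regret in this window is at least $\Delta n/4$ given that the block is quiet.
If it holds, the expected regret is at least $\Delta W/4$ given that window $i$ is drawn, which has probability $1/(2I)$.
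Regret is nonnegative in every round, so the block contributes at least
\[
I\cdot\frac\Delta8\min\Bigl\{n,\frac WI\Bigr\}=\frac\Delta8\min\{nI,W\}\ge\frac{\Delta W}{64},
\]
where we used $I\ge L/(2W)$ and $W^2\le4nL$.
The total is $\gtrsim\Delta\min\{T,\sqrt{n\Gamma T}\}$, and some deterministic path does at least as badly as the average.
This proves the bound on $\Rvar$ and the $\sqrt{d\Gamma T}$ term for $\Rfix$.

\paragraph{The learning term.}
Use the fixed rule and $\Gamma$ blocks of length $L'=\lfloor T/\Gamma\rfloor$, with an independent $v\sim\Pi$ in each.
Lemma~\ref{lem:window}(b), applied to the first $\min\{L',\nvar\}$ rounds of each block, gives $\Rfix\gtrsim\Delta\min\{T,\Gamma\nvar\}$.

\paragraph{The local term.}
This is the standard hypercube argument \citep[Chapter~24]{lattimore2020}.
Take $\mathcal X=\{\pm d^{-1/2}\}^d$ and $\zeta=\min\{1,d/(4\sqrt{\mu'(0)L'})\}$. In each of the same $\Gamma$ blocks, draw the parameter uniformly from $\zeta\mathcal X$.
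Flipping one sign of the parameter changes every predictor by $2\zeta/d$. The resulting KL divergence over a block is at most $2e\mu'(0)\zeta^2L'/d^2\le1/2$.
By Pinsker's inequality, each coordinate of each action played has the wrong sign with probability at least $1/4$.
Each wrong sign costs at least $2\zeta\mu'(0)/(ed)$. Hence $\Rfix\gtrsim\zeta\mu'(0)T\gtrsim\min\{\mu'(0)T,d\sqrt{\mu'(0)\Gamma T}\}$.

Averaging the three bounds on $\Rfix$ completes the proof. \qed

\subsection{Proofs of Lemmas for Theorem~\ref{thm:lower}}\label{app:window}

We use the following consequence of the inequality of \citet{brascamp1976}.
If $f$ is convex on a convex body, then the density on that body proportional to $e^{-\|v\|^2/(2s^2)-f(v)}$ has covariance at most $s^2$ times the identity.
The log-likelihood is concave in $v$, so this applies to $\Pi_t$ and to all its exponential tilts.
The Hessian of the log-moment generating function is the covariance of the tilted law. Therefore
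\begin{equation}\label{eq:subg}
\log\EE_{\Pi_t}e^{\lambda^\top(v-\bar v_t)}\le s^2\|\lambda\|^2/2\qquad\text{for all }\lambda\in\RR^{d-1}.
\end{equation}

\begin{lemma}[One exploratory round]\label{lem:step}
Suppose that $\|\bar v_t\|\le1$ and that $x(u)$ is played in round $t+1$. Let $\bar P=\int P_{\alpha+u^\top v}\,\Pi_t(\mathrm dv)$. Conditionally on the past and on $u$,
\[
\EE_1\|\bar v_{t+1}-\bar v_t\|^2\lesssim cs^4,\qquad
\KL(\bar P\|P_\alpha)\lesssim c(u^\top\bar v_t)^2+cs^4.
\]
\end{lemma}

\begin{proof}
For $v\sim\Pi_t$, write $w=u^\top v=\bar w+\xi$ with $\bar w=u^\top\bar v_t\in[-1,1]$.
By \eqref{eq:subg}, $s\le1$ and Cauchy--Schwarz, we have $\EE e^{|\xi|}\lesssim1$ and $\EE[\xi^2e^{|\xi|}]\lesssim s^2$.

The Donsker--Varadhan inequality and \eqref{eq:subg} give $\|\bar v_{t+1}-\bar v_t\|^2\le2s^2\KL(\Pi_{t+1}\|\Pi_t)$.
The expectation of this divergence is the mutual information between $v$ and the reward. It equals
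\[
\EE\,\KL(P_{\alpha+w}\|\bar P)\le\EE\,\KL(P_{\alpha+w}\|P_{\alpha+\bar w})\le\tfrac c2\,\EE[\xi^2e^{1+|\xi|}]\lesssim cs^2.
\]
This proves the first claim.

For the second, let $\Lambda_w=\mathrm dP_{\alpha+w}/\mathrm dP_\alpha$, and let $\|\cdot\|_\alpha$ be the norm of $L^2(P_\alpha)$. Then
\[
\partial_w\Lambda_w=(r-\mu(\alpha+w))\Lambda_w,\qquad
\partial_w^2\Lambda_w=\bigl((r-\mu(\alpha+w))^2-\mu'(\alpha+w)\bigr)\Lambda_w.
\]
The first identity gives $\Lambda_w\le e^{|w|}$. On $[0,1]$ the fourth central moment is at most the variance, so
$\|\partial_w^2\Lambda_w\|_\alpha^2\le e^{|w|}\mu'(\alpha+w)\le ce^{2|w|}$.
Taylor's theorem yields $\|\Lambda_w-1-w(r-\mu(\alpha))\|_\alpha\le\frac12\sqrt c\,w^2e^{|w|}$.
Averaging over $w$, we obtain
\[
\Bigl\|\frac{\mathrm d\bar P}{\mathrm dP_\alpha}-1\Bigr\|_\alpha
\le\sqrt c\,\Bigl(|\bar w|+\tfrac12\EE[w^2e^{|w|}]\Bigr)\lesssim\sqrt c\,(|\bar w|+s^2).
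\]
The square of the left side is the $\chi^2$ divergence, which bounds the KL divergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
In case (b), set $n=W$. In both cases $n\le\nvar$.
Let $\tau$ be the first time $t$ at which $n$ exploratory rounds have occurred, or $\|\bar v_t\|>1$, or $t=W$.
Under $\PP_1$, $(\bar v_t)$ is a martingale that moves only in exploratory rounds. Lemma~\ref{lem:step} and Doob's inequality give
\begin{equation}\label{eq:doob}
\EE_1\max_{t\le\tau}\|\bar v_t\|^2\le4\,\EE_1\|\bar v_\tau\|^2\lesssim cs^4n\le\eta.
\end{equation}
For small $\eta$, it follows that $\PP_1(\|\bar v_\tau\|>1)\le1/8$. We claim that
\begin{equation}\label{eq:small}
\PP_1\bigl(\|\bar v_t\|\le1\text{ for all }t\le W\bigr)\ge1/2.
\end{equation}
In case (b) this is immediate, since $\tau<W$ forces $\|\bar v_\tau\|>1$.

In case (a), apply the chain rule to the histories stopped at $\tau$. Only exploratory rounds contribute to the KL divergence of $\PP_1$ from $\PP_0$, and there are at most $n$ of them.
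Under the varying rule $u^\top\bar v_t=0$, so Lemma~\ref{lem:step} bounds the divergence by $\mathcal O(cs^4\nvar)=\mathcal O(\eta)$.
Under the fixed rule, Lemma~\ref{lem:step} and \eqref{eq:doob} bound it by $\mathcal O(c^2s^4\nfix^2+cs^4\nfix)=\mathcal O(\eta)$.
For small $\eta$, the total variation distance is thus at most $1/8$.
So the $\PP_1$-probability that $n$ exploratory rounds occur by time $\tau$ is at most $3/8$. Together with $\PP_1(\|\bar v_\tau\|>1)\le1/8$, this proves \eqref{eq:small}.

Now fix a round $t+1\le W$. Let $u$ be the direction played, with $u=0$ for $x_\circ$. Let $u_0$ be a unit vector along $\bar v_t$, chosen arbitrarily if $\bar v_t=0$.
By the covariance bound, each of $|u^\top(v-\bar v_t)|$ and $|u_0^\top(v-\bar v_t)|$ exceeds $1$ with probability at most $s^2$.
Combining this with \eqref{eq:norm} and \eqref{eq:small}, with probability at least $1/2-6s^2\ge1/4$ we have
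\[
u^\top v\le2,\qquad|u_0^\top v|\le2,\qquad\|v\|\ge\rho-2.
\]
On this event, the action played has predictor at most $\max\{\beta,\alpha+2\}=\beta$.
The normalized projection of $v$ onto $u_0^\perp$ is an available direction under either rule. As $\rho\ge6$, its predictor is at least
$\alpha+\sqrt{(\rho-2)^2-4}\ge\alpha+\rho-3\ge\beta+1$.
So every round has expected regret at least $\Delta/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Main Proof of Theorem~\ref{thm:upper}}

\paragraph{Common reductions.}
Replace each $\theta_t^\star$ by its nearest point in $\Theta_0$, with a fixed rule for ties, and keep the rule that generates the action sets.
This adds no changes. The two interactions have KL divergence at most $T^{-3}/8$, and each round has regret at most $2Sk_\mu$. The expected regrets therefore differ by $\mathcal O(Sk_\mu)$, which both bounds absorb.
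From now on, $\theta_t^\star\in\Theta_0$.

Since $\eps_0\ge\sqrt{k_\mu/T}$, we have $Q=\mathcal O(\log(ST))$. Since $|\delta_\theta|\le2Sk_\mu$, we also have
\begin{equation}\label{eq:q}
\delta_\theta(x)^2\le3Sk_\mu\,q_\theta(x).
\end{equation}
In round $t$, write $\theta=\theta_t^\star$. The regret in this round equals
\begin{equation}\label{eq:decomp}
\bigl[\delta_\theta(x_\theta)-\gap(x_\theta)\bigr]+\gap(x_t)-\delta_\theta(x_t).
\end{equation}
Let $\eps_t$ be the largest $\eps\in\mathcal E$ for which $\theta$ is $\eps$-misjudged by the current forecast, or $0$ if there is none. Then
\begin{equation}\label{eq:scale}
\max\bigl\{\delta_\theta(x_\theta)-\gap(x_\theta),\ -\delta_\theta(\hat x)\bigr\}\le2\eps_t+\eps_0.
\end{equation}
Indeed, if the first entry is at least $\eps_0$, choose $\eps\in\mathcal E$ with $\eps\le\delta_\theta(x_\theta)<2\eps$. Then $\gap(x_\theta)<2\eps$, so condition (i) holds and $\eps\le\eps_t$.
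The second entry is handled in the same way by condition (ii).

\paragraph{Varying sets.}
Let $I_t$ be the expectation of $q_{\theta_t^\star}(x_t)$ given the past and $\mathcal X_t$.

\begin{lemma}[Estimation error]\label{lem:est}
$\EE\sum_{t\le T}I_t\le8\bigl(1+(\Gamma+1)\log(T|\Theta_0|)\bigr)=\Ot(d\,\Gamma)$.
\end{lemma}

The conditional mean of $\gap(x_t)$ is at most $\sum_{\eps\in\mathcal E}2\eps\cdot\eps_0/(2\eps)=Q\eps_0$.
By \eqref{eq:q}, that of $|\delta_{\theta_t^\star}(x_t)|$ is at most $\sqrt{3Sk_\mu I_t}\le\eps_0+Sk_\mu I_t/\eps_0$.
If $\eps_t>0$, then Lemma~\ref{lem:design} and $M_\eps\le2C_1S^2\sK/\eps^2$ give
\[
I_t\ge\frac{\eps_0}{2\eps_t}\cdot\frac1{DM_{\eps_t}}\ge\frac{\eps_0\,\eps_t}{4C_1S^2D\sK}.
\]
By \eqref{eq:decomp} and \eqref{eq:scale}, the expected regret is therefore
\[
\mathcal O\Bigl(Q\eps_0T+\frac{S^2D\sK}{\eps_0}\,\EE\sum_tI_t\Bigr)=\Ot\bigl(d\sqrt{\sK\,\Gamma T}\bigr).
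\]

\paragraph{Fixed set.}
A \emph{segment} is a maximal interval on which the parameter is constant.

\begin{lemma}[Reliability of audits]\label{lem:audit}
With probability at least $1-3/T$, both of the following hold.
\begin{enumerate}
\item[(a)] No probe whose pulls all lie in one segment raises an alarm that deletes the parameter of that segment.
\item[(b)] No $\eps$-audit is completed without alarm inside one segment whose parameter is $\eps$-misjudged by the current forecast.
\end{enumerate}
\end{lemma}

Let $Z$ be the sum of \eqref{eq:decomp} over all rounds, except that in probe rounds we replace $-\delta_{\theta_t^\star}(x_t)$ by $\hat\mu(x_t)-r_t$.
Whether a round belongs to a probe is decided before its reward is drawn, so $\EE Z$ is the expected regret.
As $Z\le3T$, the failure of the event in Lemma~\ref{lem:audit} contributes at most $9$. We now bound $Z$ on that event.

\emph{i) Number of epochs.}
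Each alarm deletes at least half of $\mathcal V$. Consider the consecutive epochs that lie inside one segment and end with an alarm.
A reset occurs within the first $\log_2|\Theta_0|+1$ of them, if there are that many.
After it, the true parameter stays in $\mathcal V$ by (a), so at most $\log_2|\Theta_0|$ more follow.
At most $\Gamma+1$ other epochs exist. The number of epochs is thus at most
\[
F=(\Gamma+1)(2\log_2|\Theta_0|+2)=\Ot(d\,\Gamma).
\]

\emph{ii) Cost of audits.}
A probe at scale $\eps\le2Sk_\mu$ has $N\ge16\ell M_\eps\ge16C_1\ell S^2k_\mu/\eps^2$. Hence $\sqrt{2Nk_\mu\ell}+\ell+1\le N\eps$.
The probe stops when its threshold is first crossed. So the sum of $\hat\mu(x_t)-r_t$ over its pulls is at most $N\eps$, even if it is interrupted or spans a change.
Its action has gap at most $2\eps$. The last two terms of \eqref{eq:decomp} therefore contribute at most $3\eps n_\eps$ to $Z$ per $\eps$-audit.
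At most $F+T/W_\eps$ such audits are started.

\emph{iii) Cost of misjudged parameters.}
By \eqref{eq:scale}, the remaining terms of $Z$ total at most $\sum_t(4\eps_t+2\eps_0)$.
Cut time into pieces at the starts of epochs and of segments, so that $\eps_t$ is constant on each piece. Consider a piece with $\eps_t=\eps>0$.
If it starts an epoch, its first $Qn_\eps$ rounds would contain a whole $\eps$-audit. By (b), its length is at most $Qn_\eps$.
There are at most $\Gamma$ other pieces. Any $2QW_\eps$ consecutive rounds of an epoch contain a whole period of scale $\eps$, so such a piece has length at most $2QW_\eps$. Hence
\[
\sum_t\eps_t\le QF\max_{\eps\in\mathcal E}\eps n_\eps+2Q\Gamma\max_{\eps\in\mathcal E}\eps W_\eps.
\]

Combining these three steps with the definition of $W_\eps$ gives
\[
Z=\Ot\Bigl(\eps_0T+d\,\Gamma\max_{\eps\in\mathcal E}\eps n_\eps+\max_{\eps\in\mathcal E}\sqrt{\eps^2n_\eps\Gamma T}\Bigr).
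\]
For $\eps\in\mathcal E$ we have $M_\eps\ge1$, so $n_\eps=\Ot(dM_\eps)$. Thus $\eps n_\eps=\Ot(dk_\mu/\eps_0+d\sB)$ and $\eps^2n_\eps=\Ot(d\sK)$.
Substituting $\eps_0=d\sqrt{k_\mu\Gamma/T}$ completes the proof. \qed

\subsection{Proofs of Lemmas for Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We start with a lower bound on $q_\theta$. Suppose that an interval of length $w\le1$ with an endpoint $y$ lies between $\hat z(x)$ and $x^\top\theta$.
By \eqref{eq:sc}, $|\delta_\theta(x)|\ge\mu'(y)w/e$ and $\mu'(\hat z(x))\le\mu'(y)+|\delta_\theta(x)|$. Hence
\begin{equation}\label{eq:interval}
q_\theta(x)\ge\frac{\delta_\theta(x)^2}{\mu'(y)+2|\delta_\theta(x)|}\ge\frac{\mu'(y)w^2}{e^2+2e}\ge\frac{\mu'(y)w^2}{13}.
\end{equation}

If $\theta$ satisfies (ii), then $M_\eps q_\theta(\hat x)\ge1$ by \eqref{eq:q}. We handle these parameters by placing half of the mass of $\pi_\eps$ on $\hat x$.
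For the other half, we use the minimax theorem for finite games. It suffices to show that, for every distribution $p$ on the parameters satisfying (i), some $\pi$ on $\{\gap\le2\eps\}$ has
\begin{equation}\label{eq:game}
\EE_{x\sim\pi,\,\theta'\sim p}\min\{1,M_\eps q_{\theta'}(x)\}\ge2/D.
\end{equation}

For $\theta$ satisfying (i), let $y_\theta=\hat z(x_\theta)$ and $w_\theta=x_\theta^\top\theta-y_\theta\in(0,2S]$.
The mean value theorem gives $b_\theta\in[y_\theta,x_\theta^\top\theta]$ with $\mu'(b_\theta)w_\theta\ge\eps$.
By the definitions of $\sK$ and $\sB$,
\begin{equation}\label{eq:slope}
(a,b_\theta)\in\mathcal A\quad\Longrightarrow\quad
\mu'(a)\ge\max\Bigl\{\frac{\eps^2}{4S^2\sK},\frac\eps{2S\sB}\Bigr\}\ge\frac{C_1}{4M_\eps}.
\end{equation}
Call $\theta$ \emph{shallow} if $y_\theta\ge(b_\theta-S)/2-3$, and \emph{deep} otherwise.

\paragraph{Case 1.}
Suppose the shallow parameters have $p$-mass at least $1/2$. Each of them satisfies
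\[
\mu'(y_\theta)\min\{1,w_\theta\}^2\gtrsim C_1/M_\eps.
\]
For $w_\theta\le1$, this holds because $\mu'(y_\theta)w_\theta^2\ge\mu'(b_\theta)w_\theta^2/e\ge\eps^2/(ek_\mu)$.
For $w_\theta>1$, apply \eqref{eq:slope} to $a=\max\{y_\theta,(b_\theta-S)/2\}$, which is within $3$ of $y_\theta$.

The matrix $A_{\theta,\theta'}=(x_\theta^\top\theta'-y_\theta)/w_\theta$, indexed by shallow parameters, has unit diagonal and rank at most $d+1$.
Apply \eqref{eq:interval} with $y=y_\theta$ and $w=\min\{1,w_\theta|A_{\theta,\theta'}|\}$. For large $C_1$, we get
$M_\eps q_{\theta'}(x_\theta)\ge\min\{1,A_{\theta,\theta'}^2\}$.
Let $\pi$ be the law of $x_\theta$ when $\theta\sim p$ is conditioned to be shallow.
By Lemma~\ref{lem:rank}, the left side of \eqref{eq:game} is at least $1/(20(d+1))$.

\paragraph{Case 2.}
Otherwise, there is an integer $j$ such that the deep parameters with $\lfloor b_\theta\rfloor=j$ have $p$-mass at least $1/(4S+4)$.
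Draw $\theta,\theta'$ independently from $p$ conditioned on this group, and let $\pi$ be the law of $x_\theta$. Put $y=(j-S)/2\ge-S-1/2$.

Since $x_\theta^\top\theta\ge j$, Lemma~\ref{lem:reflect} gives $\EE[x_\theta^\top\theta']\ge y$. As $x_\theta^\top\theta'\le S$,
\[
\PP(x_\theta^\top\theta'\ge y-1)\ge\frac1{S-y+1}\ge\frac1{2S+2}.
\]
We also have $y\le(b_\theta-S)/2<y+1/2$, and so $y_\theta<y-2$.
On the displayed event, $[y-2,y-1]$ thus lies between $\hat z(x_\theta)$ and $x_\theta^\top\theta'$.
Now \eqref{eq:interval}, \eqref{eq:sc} and \eqref{eq:slope} give, for large $C_1$,
\[
q_{\theta'}(x_\theta)\ge\frac{\mu'(y-1)}{13}\ge\frac{\mu'((b_\theta-S)/2)}{13e^{3/2}}\ge\frac1{M_\eps}.
\]
The left side of \eqref{eq:game} is then at least $1/(8(S+1)^2)$. In both cases \eqref{eq:game} holds for large $C_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $\hat P_t$ be the posterior predictive law of $r_t$ given $x_t$, and let $z_t=x_t^\top\theta_t^\star$.
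The true path has prior mass at least $e^{-1}(T|\Theta_0|)^{-(\Gamma+1)}$.
The product of the predictive densities is the mixture likelihood, so it is at least this mass times the true likelihood. Taking logarithms and expectations,
\[
\EE\sum_t\KL(P_{z_t}\|\hat P_t)\le1+(\Gamma+1)\log(T|\Theta_0|).
\]
Write $\delta=\delta_{\theta_t^\star}(x_t)$, $V=\mu'(\hat z(x_t))+|\delta|$ and $\lambda=\delta/(4V)\in[-1/4,1/4]$.
The function $1+\lambda(r-\hat\mu(x_t))$ has mean $1$ under $\hat P_t$.
By the Donsker--Varadhan inequality and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
\[
\KL(P_{z_t}\|\hat P_t)\ge\lambda\delta-\lambda^2\bigl(\mu'(z_t)+\delta^2\bigr)\ge\lambda\delta-2\lambda^2V=\frac{q_{\theta_t^\star}(x_t)}8.
\]
The second inequality uses \eqref{eq:sc} and $|\delta|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
Condition on the history at the start of a probe or an audit, and let $\theta$ be the current parameter.
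Draw in advance all the actions and rewards it would generate if $\theta$ persisted and nothing interrupted it.
The real run can be coupled to agree with this virtual run until an interruption or a change. It suffices to analyze the virtual run.

(a) An alarm with a positive sum deletes $\theta$ only if $x^\top\theta\le\hat z(x)$.
In that case the rewards are stochastically smaller than $P_{\hat z(x)}$, because the family has monotone likelihood ratios.
Under $P_{\hat z(x)}$, the increments are centered, bounded by $1$, and have variance $\mu'(\hat z(x))$.
By Bernstein's maximal inequality, the upper threshold is crossed with probability at most $e^{-\ell}$. Negative sums are symmetric.

(b) We first show that a probe with $Nq_\theta(x)\ge16\ell$ raises an alarm with probability at least $1/2$.
Put $\delta=\delta_\theta(x)$ and $V=\mu'(\hat z(x))+|\delta|$. By \eqref{eq:sc}, each reward has variance at most $V$.
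By Chebyshev's inequality, the full sum is within $\sqrt{2NV}$ of $N\delta$ with probability at least $1/2$.
The assumption gives $N|\delta|\ge\max\{4\sqrt{NV\ell},16\ell\}>2\sqrt{2NV\ell}+\ell$, so the threshold is then crossed.

Now let $\theta$ be $\eps$-misjudged, and let $f(x)=\min\{1,M_\eps q_\theta(x)\}$.
The $i$th probe satisfies $N_iq_\theta(x)\ge16\ell$ whenever $f(x)\ge i/(2D)$. By Lemma~\ref{lem:design},
\[
\sum_{i=1}^{2D}\pi_\eps\bigl(f\ge i/(2D)\bigr)=\EE_{\pi_\eps}\lfloor2Df\rfloor\ge2D\,\EE_{\pi_\eps}f-1\ge1.
\]
The virtual probes are independent. One repetition thus passes with probability at most $e^{-1/2}$, and the audit with probability at most $e^{-\ell}$.

At most $T$ probes and $T$ audits are started. The total failure probability is at most $3Te^{-\ell}\le3/T$.
\end{proof}

\subsection{Auxiliary Lemmas for Theorem~\ref{thm:upper}}

\begin{lemma}[Reflection]\label{lem:reflect}
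Let $(x,\theta)$ and $(x',\theta')$ be i.i.d.\ pairs with $\|x\|\le1$ and $\|\theta\|\le S$. Then $\EE[x^\top\theta']\ge(\EE[x^\top\theta]-S)/2$.
\end{lemma}

\begin{proof}
Let $\bar x=\EE x$. Then $\EE\|x-2\bar x\|^2=\EE\|x\|^2\le1$. By Cauchy--Schwarz,
$\EE[x^\top\theta]-2\,\EE[x^\top\theta']=\EE[(x-2\bar x)^\top\theta]\le S$.
\end{proof}

\begin{lemma}[Truncated rank inequality]\label{lem:rank}
Let $A$ be a square matrix with unit diagonal and rank at most $k$. If $i,j$ are i.i.d.\ indices with any distribution, then $\EE\min\{1,A_{ij}^2\}\ge1/(10k)$.
\end{lemma}

\begin{proof}
Suppose not, and draw $n=5k$ i.i.d.\ indices $i_1,\dots,i_n$. For some outcome,
$\sum_{l\ne l'}\min\{1,A_{i_li_{l'}}^2\}<n/2$.
Delete one position from each pair $(l,l')$ with $|A_{i_li_{l'}}|>1$. This leaves $n'>n/2$ positions.
They index a matrix $A'$ of rank at most $k$, with trace $n'$ and $\|A'\|_F^2\le n'+n/2\le2n'$.
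But then $k\ge(\operatorname{tr}A')^2/\|A'\|_F^2\ge n'/2>n/4>k$, a contradiction.
\end{proof}

\end{document}
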